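# NEAR-OPTIMALITY OF BOOTSTRAP APPROXIMATIONS FOR TAME FUNCTIONS OF A MEAN

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be a random sample from a law $F$ on $\mathbb R^k$ with finite mean, where $k$ is fixed. Consider a semialgebraic, or more generally o-minimally definable, function of the sample and population means, whose complexity is bounded in $n$. No smoothness, further moments, Cramér condition or limit law is assumed. We show that for every $a\ge1$, with probability at least $1-n^{-a}$, the bootstrap distribution of this statistic is within $n^{-a}$ of its exact distribution under a population whose squared Hellinger distance from $F$ is at most $n^{-1+o(1)}$. Consequently, at every such $F$, the bootstrap error is eventually at most $n^{-a}$ plus a constant multiple of the local minimax risk of estimating the same distribution from $n^{1-o(1)}$ observations. A companion result, with no loss in sample size, shows that the bootstrap is uniformly consistent on all Hellinger neighbourhoods of radius $O(n^{-1/2})$ if and only if each of them admits some uniformly consistent estimator. In both results the neighbourhoods may be restricted by any moment condition that $F$ satisfies.

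*AMS subject classifications.* Primary 62G09, 60G50; secondary 62C20.

*Key words and phrases.* Bootstrap, Hellinger distance, local minimax risk, Littlewood–Offord problem, rate of convergence, sample compression.

**1. Introduction.** The case for the bootstrap is usually made by comparing it with one rival, the normal approximation. Singh (1981) proved that for the standardized mean of a nonlattice population with finite third moment, the bootstrap captures a skewness term which its rival misses. Hall (1988) asked what remains of this advantage when only the variance is finite, and found that often nothing does. For regularly varying tails of index between 2 and 3 the two approximations are asymptotically equivalent, and at index 3 the bootstrap can be the worse. With infinite variance it can be inconsistent [Athreya (1987)].

These results do not say where the fault lies. The bootstrap might be using the data badly, or the necessary information might be absent. To decide, one must compare the bootstrap with an *arbitrary* rival, and do so for populations where no expansion is available. We make that comparison here for a broad class of functions of a mean.

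Let $X_1,\dots,X_n$ be independent vectors in $\mathbb R^k$ with common law $F$ and finite mean $\mu(F)$. Write $\bar X$ for their average and $\hat F$ for their empirical law. Let $J_n(F)$ be the distribution function of
$$g_n\{\bar X,\mu(F)\},$$
so that $J_n(\hat F)$ is its bootstrap approximation. Errors are measured in the supremum norm $\|\cdot\|_\infty$.

We assume that $k$ is fixed and that the real functions $g_n$ are *tame*, as defined in Section 2. It suffices that every condition $g_n(\cdot,\mu)\le t$ be a Boolean combination of a bounded number of polynomial inequalities of bounded degree. The standardized and Studentized means of a variable $Y$ with finite variance are covered, with $X=(Y,Y^2)$. So are correlation and regression coefficients, eigenvalues of covariance matrices, and the usual constrained and pretest versions of these statistics. Continuity of $g_n$ is not required.

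One obstacle faces every method. Put $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. If $nH^2(F,G)$ is bounded, the data cannot reliably separate $F$ from $G$, so no estimator can have error of smaller order than $\|J_n(G)-J_n(F)\|_\infty$ under both. This is the argument of Le Cam (1973); see also Donoho and Liu (1991). The bootstrap seems to face a much greater obstacle, since $\hat F$ is singular with respect to any continuous $F$.

Our main result is that the singularity hardly matters. With probability at least $1-n^{-a}$ there is a population $G$ such that
$$\|J_n(\hat F)-J_n(G)\|_\infty\le n^{-a},\qquad nH^2(G,F)\le \exp\{C(\log n\log\log n)^{1/2}\}. \tag{1.1}$$
Here $a\geq1$ is arbitrary and $C$ does not depend on $F$. It follows that, up to a constant factor and a term $n^{-a}$, the bootstrap does as well at $F$ as any method can do locally uniformly with $n^{1-o(1)}$ observations (Theorem 3.1). A second version of (1.1) gives any fixed accuracy with $nH^2(G,F)$ bounded. It implies that the bootstrap is locally uniformly consistent whenever any method is (Theorem 3.2).

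These comparisons require the rival to work near $F$, as they must, since the constant estimator $J_n(F)$ is exact at $F$. Also, the first gives up a factor $n^{o(1)}$ in sample size, so it does not assert optimality up to constants at equal sample sizes.

We prove (1.1) by showing that a bootstrap distribution is determined, to within $n^{-a}$, by $n^{o(1)}$ of the observations and $n^{o(1)}$ further bits. The population $G$ is essentially the conditional expectation of $\hat F$ given this summary. Several ingredients come from elsewhere. Counting summaries is the sample compression argument of Littlestone and Warmuth (1986). Extracting a lattice from a concentrated sum is the inverse Littlewood–Offord idea [Arak and Zaitsev (1988), Tao and Vu (2009)]. Our treatment of curved boundaries uses decoupling, as in Costello, Tao and Vu (2006); compare Fox, Kwan and Spink (2023) for definable sets. We also use the link between entropy and approximate translation invariance [Kaimanovich and Vershik (1983)], and moment matching for lattice sums [compare Daskalakis and Papadimitriou (2015)]. The second version of (1.1) adapts the chaining argument of Ossiander (1987).

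Earlier optimality results rely on a regular limit theory. Beran (1982) proved that the bootstrap is locally asymptotically minimax, with the sharp constant, for statistics admitting a locally uniform Edgeworth expansion. Consistency has been characterized for linear statistics [Giné and Zinn (1989), Mammen (1992)], in locally asymptotically normal models [Beran (1997)], and for directionally differentiable functions of asymptotically Gaussian estimators [Fang and Santos (2019)]. Putter and van Zwet (1996) studied how to choose a resampling law that gives consistency.

The closest precursor of (1.1) known to us is due to Austern and Syrgkanis (2020). They approximate the bootstrap law, in a weak metric, by the sampling law under a translated population, and give a related impossibility theorem. They allow growing dimension and statistics other than functions of means, but need twelve moments and bounds on three derivatives of an approximant to the statistic. Our bounds hold for every law with a mean, in the supremum norm, and to every polynomial order.

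The two approximation theorems are stated in Section 2, applied in Section 3 and proved in Section 4.

**2. A population that imitates the bootstrap.** Call a class $\mathscr A$ of subsets of $\mathbb R^k$ *tame* if its members are among the sections $A_\theta$, $\theta\in\mathbb R^d$, of one subset of $\mathbb R^{d+k}$ that is definable in an o-minimal expansion of the real field [van den Dries (1998)]. The reader may think throughout of semialgebraic sets of bounded complexity. The general definition also admits exponentials, logarithms and restrictions of analytic functions to compact boxes [van den Dries and Miller (1994)]. We say that $(g_n)$ is tame if the sets
$$\{s:g_n(s/n,\mu)\le t\},\qquad n\ge1,\ \mu\in\mathbb R^k,\ t\in\mathbb R, \tag{2.1}$$
form a tame class.

Products and powers of measures will always mean convolutions. Thus $F^n$ is the law of $\sum X_i$, and $\hat F^n$ is the conditional law of the resampled sum. For a finite signed measure $\sigma$, put
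$$\|\sigma\|=\sup_{A\in\mathscr A}|\sigma(A)|.$$
A probability measure $G$ is a *$(K,\eta)$-proxy* for the sample if it is absolutely continuous with respect to $F+\hat F$, has a finite mean, and satisfies
$$\mu(G)=\bar X,\qquad nH^2(G,F)\le K,\qquad \|G^n-\hat F^n\|\le\eta .$$
The means agree exactly. Therefore, when $\mathscr A$ contains the sets (2.1),
$$\|J_n(G)-J_n(\hat F)\|_\infty\le\eta, \tag{2.2}$$
however irregularly $g_n$ depends on $\mu$.

THEOREM 2.1. *Let $\mathscr A$ be tame and $a\ge1$. There is a constant $C=C(\mathscr A,a)$ with the following property. For every $n\ge3$ and every $F$ with finite mean, the sample has a $(K_n,n^{-a})$-proxy with probability at least $1-n^{-a}$, where*
$$K_n=\exp\{C(\log n\log\log n)^{1/2}\}. \tag{2.3}$$

THEOREM 2.2. *Let $\mathscr A$ be tame. There is a constant $C=C(\mathscr A)$ with the following property. For every $n\ge1$, every $0<\eta\le\frac12$ and every $F$ with finite mean, the sample has an $(\eta^{-C},\eta)$-proxy with probability at least $1-\eta$.*

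The proxy depends on $F$, and so is a tool of analysis rather than an estimator. It inherits properties of $F$ which $\hat F$ lacks. For instance, the characteristic functions of $G$ and $F$ differ by at most $2H(G,F)$. Hence for large $n$ the proxy satisfies Cramér's condition if $F$ does.

Some growth of $K_n$ is unavoidable. For a fair coin the only possible proxy is $\hat F$, so $K_n$ must be at least of order $\log n$. We do not know whether a power of $\log n$ always suffices.

The tails of the proxy can be controlled at no cost. Let $\psi:\mathbb R^k\to[0,\infty]$ be a Borel function with $\int\psi\,dF<\infty$. Apply either theorem to the vectors $(X_i,\psi(X_i))$ and the sets $A\times\mathbb R$. The resulting proxy is carried by the graph of $\psi$, and its projection is a proxy for the original sample with
$$\int\psi\,dG=\int\psi\,d\hat F. \tag{2.4}$$
The constants do not depend on $\psi$. Infinite values of $\psi$ encode restrictions on the support.

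**3. Comparison with other approximations.** In this section $(g_n)$ is tame. Let $\hat J$ be any estimator based on $m$ observations. Then for any two laws $G$ and $G'$ with finite means,
$$E_G\|\hat J-J_n(G)\|_\infty+E_{G'}\|\hat J-J_n(G')\|_\infty\ge\tfrac12\{1-\tfrac12H^2(G,G')\}^{2m}\,\|J_n(G)-J_n(G')\|_\infty. \tag{3.1}$$
This follows from the triangle inequality and the bound $\int\min(f,f')\ge\frac12(\int\sqrt{ff'})^2$ for the two joint densities.

Fix $F$ and a function $\psi$ as above with $\int\psi\,dF<1$; the choice $\psi=0$ is allowed. Let $\mathscr N(m)$ be the set of laws $G$ with finite mean such that $mH^2(G,F)\le1$ and $\int\psi\,dG\le1$. The local minimax risk for $m$ observations is
$$\rho_n(m)=\inf_{\hat J}\sup_{G\in\mathscr N(m)}E_G\|\hat J(X_1,\dots,X_m)-J_n(G)\|_\infty .$$
The estimators in this infimum may depend on $F$ and $\psi$.

THEOREM 3.1. *Let $(g_n)$ be tame, let $F$ have finite mean, and let $a>1$. There is a sequence $K_n$ of the form (2.3), not depending on $F$ or $\psi$, such that with $m_n=\lfloor n/K_n\rfloor$,*
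$$\|J_n(\hat F)-J_n(F)\|_\infty\le16\,\rho_n(m_n)+n^{-a} \tag{3.2}$$
*for all sufficiently large $n$, almost surely. For each $n\geq3$ with $m_n\ge1$, the probability that $\int\psi\,d\hat F\le1$ and (3.2) fails is at most $n^{-a}$.*

PROOF. Take the proxy $G$ of Theorem 2.1, satisfying (2.4). If $\int\psi\,d\hat F\le1$, then both $G$ and $F$ belong to $\mathscr N(m_n)$. Also $\{1-\frac12H^2(G,F)\}^{m_n}\ge\frac12$, so (3.1) gives $\|J_n(G)-J_n(F)\|_\infty\le16\rho_n(m_n)$. Now use (2.2). The almost sure statement follows from the Borel–Cantelli lemma and the strong law of large numbers. □

For consistency there is an exact equivalence. Let $\mathscr F_n$ be any families of laws, and $\psi_n$ any Borel functions with values in $[0,\infty]$. Let $\mathscr N_n(K)$ consist of the laws $G$ with finite mean such that $\int\psi_n\,dG\le K$ and $nH^2(G,F)\le K$ for some $F\in\mathscr F_n$. Taking $\mathscr F_n$ to be a single law gives local neighbourhoods. Taking it to contain all laws gives moment classes.

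THEOREM 3.2. *If $(g_n)$ is tame, the following are equivalent.*

(i) *For every $K$ there are estimators $\hat J_n$, based on $n$ observations, such that*
$$\sup_{G\in\mathscr N_n(K)}E_G\|\hat J_n-J_n(G)\|_\infty\to0 .$$

(ii) *For every $K$, $\|J_n(G)-J_n(G')\|_\infty\to0$ uniformly over pairs $G,G'\in\mathscr N_n(K)$ with $nH^2(G,G')\le K$.*

(iii) *For every $K$, the convergence in* (i) *holds for the bootstrap, $\hat J_n=J_n(\hat F)$.*

PROOF. Trivially (iii) implies (i). Inequality (3.1) shows that (i) implies (ii), because $(1-K/2n)^{2n}\ge e^{-2K}$ for $n\ge K$.

Assume (ii), fix $K$ and $\eta$, and sample from $G\in\mathscr N_n(K)$. By Theorem 2.2, (2.4) and Markov's inequality, with probability at least $1-2\eta$ there is an $(\eta^{-C},\eta)$-proxy $G'$ with $\int\psi_n\,dG'\le K/\eta$. Then (ii) applies to $G$ and $G'$, with $K/\eta+2K+2\eta^{-C}$ in place of $K$. By (2.2), the risk of the bootstrap is at most $3\eta+o(1)$, uniformly in $G$. □

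EXAMPLE 3.1. We return to the setting of Hall (1988). Let $Y$ be symmetric with unit variance and $P(|Y|>y)\sim cy^{-\alpha}$, where $2<\alpha<3$. Take $X=(Y,Y^2)$, and let $g_n$ give the standardized mean. Let $\psi$ be a small multiple of $|y|^\alpha/\log^2(e+|y|)$ at points $(y,y^2)$, and infinite elsewhere.

For large $m$, the laws in $\mathscr N(m)$ have variances bounded away from zero, and bounded moments of each order $p\in(2,\alpha)$. The Berry–Esseen inequality for $p$ moments shows that the normal approximation has error $O(n^{1-p/2})$ uniformly over them.

Conversely, conditioning on $|Y|\le n^{1/2}$ produces a member of $\mathscr N(n)$ for large $n$. Under that law the standardized mean exceeds $\log n$ with probability $O(n^{-1})$, by Bernstein's inequality. Under $F$, by symmetry, the probability is at least
$$\tfrac14P\Big(\max_{i\le n}|Y_i|>n^{1/2}\log n\Big)\ge c'n^{1-\alpha/2}(\log n)^{-\alpha}.$$
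By (3.1), therefore, $\rho_n(m)=n^{1-\alpha/2+o(1)}$ for $m_n\le m\le n$. Here the bootstrap and the normal approximation both attain the best locally uniform exponent, and no method improves on it.

EXAMPLE 3.2. Theorem 3.2 turns each bootstrap failure for a tame statistic into an impossibility theorem. The bootstrap is inconsistent for $\bar X-\mu$ when $F$ is attracted to a stable law of index between 1 and 2 [Athreya (1987), Giné and Zinn (1989)]. It is inconsistent for $\max(\bar X,0)-\max(\mu,0)$ when $F$ is standard normal [Andrews (2000)]. In either case take $\mathscr F_n=\{F\}$ and $\psi_n=\psi$, for any $F$-integrable $\psi\ge0$. Then for some $K$, no estimator is uniformly consistent on $\mathscr N_n(K)$. This includes subsampling and the $m$ out of $n$ bootstrap.

EXAMPLE 3.3. Theorems 2.1 and 2.2 fail for arbitrary Borel sets. Let $F$ be uniform on the points $(n+1)^{-j}$, $1\le j\le n^3$. A sum of $n$ such points determines their multiplicities. Let $A$ be the set of sums involving at least $3n/4$ distinct points. A resample contains at most about $(1-e^{-1})n$ distinct points, so $\hat F^n(A)\to0$. If $G$ is carried by the same points and $H(G,F)\to0$, then samples from $G$ and $F$ can be coupled to differ in $o_p(n)$ places. Hence $G^n(A)\to1$.

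**4. Proofs.** Constants $C$ may change from line to line. They depend only on $\mathscr A$ and, in the proof of Theorem 2.1, on the accuracy exponent. We write $\delta_x$ for the unit mass at $x$, $\Delta_x=\delta_x-\delta_0$, and $\|\cdot\|_1$ for the total variation norm.

Enlarging $\mathscr A$, we take it to be a whole definable family, closed under translation. Then
$$\|\sigma\sigma'\|\le\|\sigma\|\,\|\sigma'\|_1 .$$
Suprema over $\mathscr A$ are universally measurable, because projections of Borel sets are, and we treat them as random variables.

We use three published facts about a definable family $\{A_\theta:\theta\in\mathbb R^d\}$.

(T1) There is a number $N_0$ such that each $A_\theta$ meets each line in at most $N_0$ intervals, possibly degenerate [van den Dries (1998), Chapter 3].

(T2) The family is a Vapnik–Chervonenkis class [Laskowski (1992)].

(T3) There is a definable family of subsets of $\mathbb R^d$, called cells, with the following property. For each finite $Y\subset\mathbb R^k$, the space $\mathbb R^d$ is covered by at most $(2+|Y|)^C$ cells, on each of which $A_\theta\cap Y$ does not depend on $\theta$. This is the distal cell decomposition; see Chernikov, Galvin and Starchenko [(2020), Section 2].

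We also use some elementary information inequalities. The function $H^2$ is jointly convex and at most 2. An integer variable $W$ has entropy at most $C\log(2+E|W|)$. Finally, if independent variables with law $F$ are conditioned on an event of probability $\pi>0$, their marginal laws $Q_i$ satisfy
$$Q_i\le F/\pi,\qquad \sum_iH^2(Q_i,F)\le\log(1/\pi). \tag{4.1}$$
The second bound holds because $H^2$ is at most relative entropy, and the marginal relative entropies sum to at most the joint one.

LEMMA 4.1. *Let $Q$ be a probability measure on $\mathbb R^k$ and $0<\varepsilon\le1$. There are at most $(2/\varepsilon)^C$ pairs of Borel sets $A^-\subset A^+$, with $Q(A^+\setminus A^-)\le\varepsilon$, such that each $A\in\mathscr A$ satisfies $A^-\subset A\subset A^+$ for some pair.*

PROOF. For a nonempty cell in (T3), let $A^-$ and $A^+$ be the intersection and the union of the $A_\theta$ over that cell. The sets $A^+\setminus A^-$ form a definable family. By (T2) and the uniform law of large numbers for Vapnik–Chervonenkis classes, some set $Y$ of at most $C\varepsilon^{-2}$ points meets all of them that have measure exceeding $\varepsilon$. For the cells which (T3) assigns to $Y$, the set $A^+\setminus A^-$ misses $Y$. □

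The next three lemmas lead to Theorem 2.1. Put $\partial_eA=\{x:1_A(x)\ne1_A(x+e)\}$. Say that vectors $b_1,\dots,b_k$ *enclose* $e$ if $e$ lies in the convex hull of $\pm b_1,\dots,\pm b_k$.

LEMMA 4.2. *There is an integer $T=T(\mathscr A)$ with the following property. Suppose $b_1,\dots,b_{kT}$ form $T$ groups of $k$ vectors, and each group encloses $e$. Then for no $A\in\mathscr A$ and $x\in\mathbb R^k$ does $\partial_eA$ contain all the points $x+\sum_t\omega_tb_t$, $\omega\in\{0,1\}^{kT}$.*

PROOF. Let $S=x+\sum\omega_tb_t$, where the $\omega_t$ are independent fair bits. For a Borel set $B$ put
$$\iota_t(B)=P(S\in B\mid\omega_t=1)-P(S\in B\mid\omega_t=0).$$
Bessel's inequality gives $\sum_t\iota_t(B)^2\le1$.

The class $\mathscr B=\{\partial_yA:y\in\mathbb R^k,\ A\in\mathscr A\}$ is tame and closed under translation. Apply Lemma 4.1 to $\mathscr B$ and the law of $S$. At most $\varepsilon^{-2}(2/\varepsilon)^C$ indices $t$ have $|\iota_t(B^-)|>\varepsilon$ for one of the lower sets $B^-$. Moreover $|\iota_t(B)-\iota_t(B^-)|\le2\varepsilon$. So if $T>\varepsilon^{-2}(2/\varepsilon)^C$, there is a group in which every index $t$ satisfies $|\iota_t(B)|\le3\varepsilon$ for all $B\in\mathscr B$. For these indices,
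$$|P(S+b_t\in B)-P(S\in B)|=\tfrac12|\iota_t(B)+\iota_t(B-b_t)|\le3\varepsilon .$$

Now let $B=\partial_{\theta b_t}A'$, with $|\theta|\le1$ and $A'\in\mathscr A$. By (T1), at most $4N_0$ integers $j$ satisfy $S+jb_t\in B$. Averaging over $0\le j<N$ gives
$$P(S\in B)\le4N_0/N+3N\varepsilon .$$
Choose $N$, and then $\varepsilon$, to make this less than $1/k$. Since $e=\sum\theta_tb_t$ over the chosen group, with $|\theta_t|\le1$, the set $\partial_eA$ is covered by $k$ such sets $B$. Thus $P(S\in\partial_eA)<1$. □

For a finite positive measure $\nu$, let $\Pi(\nu)=\exp\{\nu-\nu(\mathbb R^k)\delta_0\}$ be the compound Poisson law with intensity $\nu$. If $\nu$ and $\nu'$ have equal mass, then
$$\Pi(\nu)-\Pi(\nu')=(\nu-\nu')\int_0^1\Pi\{t\nu+(1-t)\nu'\}\,dt .$$
Therefore, for any finite signed measure $\sigma$,
$$\|\sigma\{\Pi(\nu)-\Pi(\nu')\}\|\le\|\sigma(\nu-\nu')\|. \tag{4.2}$$
Given points $z_1,\dots,z_n$ and an index set $R$, write $\Pi_R=\Pi(\sum_{i\in R}\delta_{z_i})$. This is the law of $\sum_{i\in R}\xi_iz_i$, with independent Poisson(1) weights $\xi_i$.

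In Lemmas 4.3 and 4.4, $n\ge3$ and $\gamma=n^{-a'}$, where $a'\ge1$ is fixed. We shall twice use the fact that a finite family of vectors contains a basis of its span in which every member has coefficients in $[-1,1]$. By Cramer's rule, a basis of maximal volume will do.

LEMMA 4.3. *For any $z_1,\dots,z_n\in\mathbb R^k$ there are index sets $B\subset R$, an integer $p\geq1$ with $|R|+p\le C\log^2n$, and vectors $c_1,\dots,c_n\in\{-1,0,1\}^p$, with the following properties. The $c_j$, $j\in B$, form a basis of the span of all the $c_i$. The linear map $\Lambda$ defined on that span by $\Lambda c_j=z_j$, $j\in B$, satisfies*
$$\|(\delta_{z_i}-\delta_{\Lambda c_i})\Pi_R\|\le\gamma,\qquad1\le i\le n. \tag{4.3}$$

PROOF. Put $L=\lceil C_1\log n\rceil$, with $C_1$ large, and let $q=16kL$ and $\beta=2e^{-L/4}<1$. We treat the indices in rounds, using new coordinates for the $c_i$ in each round. Enlarging $R$ preserves (4.3).

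Let $I$ be the set of indices not yet treated. If $|I|<(kTq)^2$, put all of them in $B$ and $R$, give them distinct new unit vectors, and stop. Otherwise we shall treat at least half of $I$, adding at most $C\log n$ coordinates and at most $C\log n$ members of $R$. This will prove the lemma.

*Step 1: concentrated directions.* Let
$$b=\sum_{j=1}^q(\xi_j-\xi_j')Z_j .$$
Here $\xi_j$ and $\xi_j'$ are Poisson(1), $Z_j=z_i$ for a uniformly chosen $i\in I$, and all choices are independent. Define
$$\mathscr V=\{v\in\mathbb R^k:P(|\langle v,b\rangle|\le1)>\beta\}.$$
We claim that for each $v\in\mathscr V$ there are reals $w_1,\dots,w_L$ with the following property. For all but a fraction $1/(2k)$ of the $i\in I$, the number $\langle v,z_i\rangle$ is within 2 of a combination of the $w_j$ with coefficients in $\{-1,0,1\}$.

Suppose not. The variable $\xi_j-\xi_j'$ takes each of the values 0 and 1 with probability at least $e^{-2}>\frac18$. We may therefore generate it by declaring $j$ *free* with probability $\frac14$, and using a fair bit when $j$ is free. Examine $j=1,\dots,q$ in turn. Keep $j$ if it is free and $\langle v,Z_j\rangle$ is at distance more than 2 from all such combinations of the values already kept. Stop when $L$ indices have been kept.

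Until then, each $j$ is kept with conditional probability at least $1/(8k)$. By Chernoff's bound, fewer than $L$ are kept with probability at most $e^{-L/4}$. If $L$ are kept, their subset sums are more than 2 apart. Conditioning on everything except their bits, we get $P(|\langle v,b\rangle|\le1)\le e^{-L/4}+2^{-L}\le\beta$. This contradiction proves the claim.

*Step 2: one lattice for all these directions.* The set $\mathscr V$ contains a neighbourhood of the origin. Given $h>0$, choose $v_1,\dots,v_k$ in $\mathscr V_h=\{v\in\mathscr V:|v|\le h\}$ with absolute determinant at least half the supremum. Each $v\in\mathscr V_h$ is a combination of these vectors with coefficients in $[-2,2]$.

Apply the claim to each of $v_1,\dots,v_k$. The indices that are exceptional for none of them form a set $I'$ with $|I'|\ge|I|/2$. For $i\in I'$, collect the coefficients into a vector $c_i\in\{-1,0,1\}^{kL}$. Then for each $v\in\mathscr V_h$ there is $w\in\mathbb R^{kL}$ such that
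$$|\langle v,z_i\rangle-\langle w,c_i\rangle|\le4k,\qquad i\in I'. \tag{4.4}$$
There are finitely many possibilities for $I'$ and $(c_i)$. One of them occurs for arbitrarily large $h$, and so serves for every $v\in\mathscr V$. Fix it.

Choose a basis $(c_j)_{j\in B'}$ from these vectors such that $c_i=\sum_{j\in B'}\alpha_{ij}c_j$ with $|\alpha_{ij}|\le1$. Add $B'$ to $B$ and to $R$. Put
$$M=4k(1+kL)+1,\qquad e_i=(z_i-\Lambda c_i)/M .$$
By (4.4), $|\langle v,e_i\rangle|<1$ for $v\in\mathscr V$ and $i\in I'$. Hence
$$P(|\langle v,b\rangle|\le1)\le\beta\quad\text{whenever }\langle v,e_i\rangle=1. \tag{4.5}$$

*Step 3: the residuals are enclosed.* Let $b_1,\dots,b_k$ be independent copies of $b$. If they do not enclose $e_i$, then by separation there is a $v$ satisfying
$$\langle v,e_i\rangle=1,\qquad|\langle v,b_t\rangle|\le1\quad(1\le t\le k).$$
Take the solution of least norm. The hyperplane $\langle v,e_i\rangle=1$ has dimension $k-1$. By the Kuhn–Tucker conditions and Carathéodory's theorem for cones, there is therefore a $t$ such that $v$ remains the solution of least norm when the constraint involving $b_t$ is removed. The solution of that reduced problem is independent of $b_t$. By (4.5) and a union bound over $t$, the probability that $b_1,\dots,b_k$ fail to enclose $e_i$ is at most $k\beta$.

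*Step 4: choice of $R$.* Take $kT$ independent copies $b_t$ of $b$, in $T$ groups of $k$. The probability that some group fails to enclose some $e_i$, $i\in I'$, is at most $nTk\beta$. The $kTq$ indices sampled from $I$ are distinct with probability at least $\frac12$. We can therefore fix distinct indices for which the conditional probability of failure is at most $2nTk\beta$. Add them to $R$.

Now $b_t=Y_t^1-Y_t^0$, where $Y_t^0$ and $Y_t^1$ are independent Poisson-weighted sums over the $t$th block of fixed indices. Repeated use of the Cauchy–Schwarz inequality, followed by Lemma 4.2, gives
$$P\Big(\sum_tY_t^0\in\partial_{e_i}A\Big)^{2^{kT}}\le P\Big(\sum_tY_t^{\omega_t}\in\partial_{e_i}A\ \text{ for all }\omega\in\{0,1\}^{kT}\Big)\le2nTk\beta$$
for every $A\in\mathscr A$. The law of $\sum_tY_t^0$ is a convolution factor of $\Pi_R$. Consequently
$$\|(\delta_{z_i}-\delta_{\Lambda c_i})\Pi_R\|\le M\|\Delta_{e_i}\Pi_R\|\le M(2nTk\beta)^{2^{-kT}},\qquad i\in I'.$$
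The right side is at most $\gamma$ if $C_1$ is large enough. □

LEMMA 4.4. *There is a number $K$ of the form (2.3), and a universally measurable map assigning to each $z=(z_1,\dots,z_n)$ one of at most $e^K$ descriptions, with the following properties. Each description specifies index sets $B_0\subset R_*$, with $|B_0|\le k$ and $|R_*|\le K$. If $z$ and $z'$ have the same description and $z_i=z_i'$ for $i\in R_*$, then*
$$\Big\|\sum_i(\delta_{z_i}-\delta_{z_i'})\,\Pi_{R_*}\Big\|\le6n^2\gamma, \tag{4.6}$$
$$\sum_i(z_i-z_i')=\sum_{j\in B_0}u_jz_j\quad\text{for some }|u_j|\le\gamma. \tag{4.7}$$

PROOF. Take $B$, $R$, $p$, $c_i$ and $\Lambda$ from Lemma 4.3. Choose a basis $(z_j)_{j\in B_0}$ of the span of the $z_i$ such that $z_i=\sum_{j\in B_0}\alpha_{ij}z_j$ with $|\alpha_{ij}|\le1$, and add $B_0$ to $R$. The description will include the integers $\lfloor\gamma^{-1}\sum_i\alpha_{ij}\rfloor$, $j\in B_0$. This ensures (4.7).

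Define
$$r=\lceil(\log n/\log\log n)^{1/2}\rceil,\qquad s_0=p\lceil\log_2(2n+1)\rceil,\qquad\tau=\gamma^{1/r}/(2s_0).$$
We build a set $R'$ disjoint from $R$, starting from the empty set. Let $Q$ be the law of $W=\sum_{i\in R'}\zeta_ic_i$, where the $\zeta_i$ are independent Poisson($1/r$) variables. If some $i\notin R\cup R'$ has $\|\Delta_{c_i}Q\|_1>\tau$, add it to $R'$ and repeat.

Each addition increases the entropy of $W$ by the mutual information of $\zeta_i$ and $W+\zeta_ic_i$. The values 0 and 1 of $\zeta_i$ each have probability at least $1/(er)$, so by Pinsker's inequality the increase is at least $\tau^2/(4er)$. The entropy never exceeds $Cp\log n$. Thus the process stops with $|R'|\le Crp\tau^{-2}\log n$. Writing $R_*=R\cup R'$, we then have
$$\|\Delta_{c_i}Q\|_1\le\tau,\qquad i\notin R_* .$$

From the $c_i$ with $i\notin R_*$, choose a maximal family whose subset sums are distinct. Its size $s$ satisfies $2^s\le(2n+1)^p$, so $s\le s_0$. List its members and their negatives as $d_1,\dots,d_{2s}$. Each satisfies $\|\Delta_{d_j}Q\|_1\le\tau$. By maximality, each $c_i$ with $i\notin R_*$ can be written as $\sum_{j\in V_i}d_j$ for some $V_i\subset\{1,\dots,2s\}$. For each $U\subset\{1,\dots,2s\}$ with $|U|<r$, put
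$$N(U)=\#\{i\notin R_*:U\subset V_i\}.$$

The description consists of the sets $B,B_0,R,R'$, the vectors $c_j$ for $j\in B\cup R'$, the vectors $d_j$, the counts $N(U)$, and the integers introduced at the start. It can be recorded in at most
$$C(\log n)^C\{\tau^{-2}+(2s_0+1)^r\}\le\exp\{C(\log n\log\log n)^{1/2}\}$$
bits, and $|R_*|$ obeys the same bound. To get a measurable map, assign to $z$ the first description in a fixed list for which there exist $c_i$ and $V_i$ with all the properties above.

Now let $z$ and $z'$ be as in the statement. They have $\Lambda$, $Q$, $\Pi_R$ and $\Pi_{R'}$ in common. Put $\Delta_U=\prod_{j\in U}\Delta_{d_j}$. Expand $\prod_{j\in V_i}(\delta_0+\Delta_{d_j})$, and group the subsets of size at least $r$ by their first $r$ elements:
$$\delta_{c_i}=\sum_{U\subset V_i,\,|U|<r}\Delta_U+\sum_{U\subset V_i,\,|U|=r}\Delta_U\prod_{j\in V_i,\ j>\max U}\delta_{d_j}.$$
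After summation over $i\notin R_*$, the first sum depends only on the counts $N(U)$. In the second, $\|\Delta_UQ^r\|_1\le\tau^r$. Hence
$$\Big\|\sum_{i\notin R_*}(\delta_{c_i}-\delta_{c_i'})Q^r\Big\|_1\le2n(2s_0\tau)^r=2n\gamma. \tag{4.8}$$

The image of $Q^r$ under $\Lambda$ is $\tilde\Pi=\Pi(\sum_{i\in R'}\delta_{\Lambda c_i})$. By (4.2) and (4.3), $\|\Pi_R(\Pi_{R'}-\tilde\Pi)\|\le n\gamma$. Put
$$\sigma=\sum_{i\notin R_*}(\delta_{z_i}-\delta_{z_i'}),\qquad\tilde\sigma=\sum_{i\notin R_*}(\delta_{\Lambda c_i}-\delta_{\Lambda c_i'}).$$
Using (4.3) for both $z$ and $z'$, and then (4.8), we obtain
$$\|\sigma\Pi_R\Pi_{R'}\|\le\|\sigma\|_1\|\Pi_R(\Pi_{R'}-\tilde\Pi)\|+\|(\sigma-\tilde\sigma)\Pi_R\|+\|\tilde\sigma\tilde\Pi\|_1\le2n^2\gamma+2n\gamma+2n\gamma .$$
This proves (4.6). □

PROOF OF THEOREM 2.1. Apply Lemma 4.4 in $\mathbb R^{k+1}$, to the points $z_i=(X_i,1)$ and the tame class of sets $A\times\{t\}$, $A\in\mathscr A$, $t\in\mathbb R$. Identify measures on $\mathbb R^k$ with their images under $x\mapsto(x,1)$. For any probability measure $P$ on $\mathbb R^k$,
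$$\Pi(nP)(A\times\{n\})=\frac{n^ne^{-n}}{n!}\,P^n(A),\qquad\frac{n^ne^{-n}}{n!}\ge\frac1{3n^{1/2}}. \tag{4.9}$$

Let $D$ be the description of the sample. For a fixed description $D_0$, with index set $R_*$, put $\pi(D_0)=P(D=D_0\mid X_i,\ i\in R_*)$. Then $P\{D=D_0,\ \pi(D_0)<x\}\le x$. Summing over $D_0$ shows that, with probability at least $1-n^{-a}$,
$$\pi(D)\ge n^{-a}e^{-K}.$$
Fix a sample with this property.

Generate a second sample $X'$ by keeping $X_i$ for $i\in R_*$ and drawing the other observations from $F$, conditionally on the description being unchanged. Let $Q_i$ be the law of $X_i'$, and $\bar u_j$ the expectation of the coefficient $u_j$ in (4.7). Define
$$G_0=n^{-1}\sum_iQ_i,\qquad G=G_0+n^{-1}\sum_{j\in B_0}\bar u_j\delta_{X_j}.$$
The measure $G$ is positive, since $Q_j=\delta_{X_j}$ and $|\bar u_j|<1$ for $j\in B_0$. By (4.1) it has a finite mean and is absolutely continuous with respect to $F+\hat F$. The last coordinate of (4.7) shows that its mass is 1, and the other coordinates show that its mean is $\bar X$.

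Since $nG$ is the sum of the $Q_i$, $i\notin R_*$, and a positive measure of mass $|R_*|$, convexity and (4.1) give
$$nH^2(G,F)\le2|R_*|+\log\{1/\pi(D)\}\le3K+a\log n .$$
This is bounded by a quantity of the form (2.3).

Both $\Pi(n\hat F)$ and $\Pi(nG_0)$ have the factor $\Pi_{R_*}$. By (4.2), and by (4.6) averaged over $X'$,
$$\|\Pi(n\hat F)-\Pi(nG_0)\|\le\|n(\hat F-G_0)\Pi_{R_*}\|\le6n^2\gamma .$$
Also $\|\Pi(nG)-\Pi(nG_0)\|\le(k+1)\gamma$, by (4.2). From (4.9) we conclude that
$$\|G^n-\hat F^n\|\le3n^{1/2}(6n^2+k+1)\gamma\le n^{-a},$$
provided $a'$ is large enough in terms of $a$ and $k$. □

Theorem 2.2 needs a summary whose size does not grow with $n$, and we prepare for it with two more lemmas. For $1\le\ell\le n$ and a Borel set $A$, define
$$f_A(x)=F^{\ell-1}(A-x)-F^\ell(A).$$
If $\sigma$ has total mass zero, then $(\sigma F^{\ell-1})(A)=\int f_A\,d\sigma$. The variables $f_A(X_i)$, $i\le\ell$, are mutually orthogonal projections of $1_A(X_1+\dots+X_\ell)$, and so
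$$\int f_A\,dF=0,\qquad\ell\int f_A^2\,dF\le F^\ell(A). \tag{4.10}$$
Write $\nu_n(f)=\sum_{i\le n}\{f(X_i)-\int f\,dF\}$.

LEMMA 4.5. *Let $1\le\ell\le n$, and let $r\ge0$ be an integer. There is a Borel set $\Xi$ with $nF(\Xi)\le C^{r+1}$, and a map $A\mapsto A_r^-$ from $\mathscr A$ to a collection of at most $C^{r+1}$ Borel sets, such that*
$$E\sup_{A\in\mathscr A}\big|\nu_n\{(f_A-f_{A_r^-})1_{\Xi^c}\}\big|\le C(r+1)^22^{-r}(n/\ell)^{1/2}.$$
*For $r=0$, the sets $\Xi$ and $A_0^-$ may be taken to be empty.*

PROOF. Apply Lemma 4.1 to $F^\ell$ with $\varepsilon=4^{-q}$, for each $q\ge r$. For $q=0$ use the single pair $(\varnothing,\mathbb R^k)$. Taking common refinements gives nested partitions of $\mathscr A$ into $N_q$ classes, where $N_r\le C^{r+1}$ and $\log N_q\le C(q+1)^2$. It also gives sets $A_q^-\subset A\subset A_q^+$, determined by the class of $A$ at level $q$, such that $A_q^-$ increases with $q$, $A_q^+$ decreases, and $F^\ell(A_q^+\setminus A_q^-)\le4^{-q}$.

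Put
$$\tau_q=2^{-q}(n/\ell)^{1/2},\qquad h_q(x)=F^{\ell-1}\{(A_q^+\setminus A_q^-)-x\}.$$
The functions $h_q$ decrease with $q$. For any Borel set $V\subset A_q^+\setminus A_q^-$ we have, using (4.10),
$$|f_V|\le\max(h_q,4^{-q}),\qquad n\int f_V^2\,dF\le\tau_q^2. \tag{4.11}$$
If $h_q(x)>\tau_q$, then $q\ge1$ and $h_q(x)>2\cdot4^{-q}$, so that $h_q(x)\le2f_{A_q^+\setminus A_q^-}(x)$. Hence
$$n\int_{\{h_q>\tau_q\}}h_q^2\,dF\le4\tau_q^2. \tag{4.12}$$
Let $\Xi$ be the union of the sets $\{h_r>\tau_r\}$ over the $N_r$ classes. Then $nF(\Xi)\le4N_r$, and $\Xi$ is empty if $r=0$.

Let $\kappa(x)\le\infty$ be the first $q>r$ with $h_q(x)>\tau_q$. On $\Xi^c$,
$$f_A-f_{A_r^-}=\sum_{q>r}\big\{f_{A_q^-\setminus A_{q-1}^-}1(\kappa\ge q)+f_{A\setminus A_q^-}1(\kappa=q)\big\}.$$
The series converges uniformly, since the remainder after level $q$ is at most $\tau_q$. Set all these functions equal to zero on $\Xi$.

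By (4.11), the first term at level $q$ is one of at most $N_q$ functions $f$ satisfying $|f|\le2\tau_q$ and $n\int f^2\,dF\le4\tau_q^2$. The second term is dominated in absolute value by $\bar h=h_q1(\kappa=q)1_{\Xi^c}$. This too is one of at most $N_q$ functions. It satisfies the same two bounds, by (4.12) and because $h_q\le h_{q-1}\le\tau_{q-1}$ where $\bar h\ne0$. Also $n\int\bar h\,dF\le4\tau_q$, so the second term contributes at most $|\nu_n(\bar h)|+8\tau_q$.

By Bernstein's inequality, the expected maximum of $|\nu_n(f)|$ over $N_q$ functions with these bounds is at most $C\tau_q\log(2N_q)$. Summing over $q>r$ completes the proof. □

Define
$$W_\ell=n\|(\hat F-F)F^{\ell-1}\|+\sup_{A\in\mathscr A}\Big\{\sum_if_A(X_i)^2\Big\}^{1/2}.$$
The first term equals $\sup_A|\nu_n(f_A)|$. By Khintchine's inequality and desymmetrization, the expectation of the second is at most a constant multiple of that of the first. The case $r=0$ of Lemma 4.5 therefore gives
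$$EW_\ell\le C(n/\ell)^{1/2}. \tag{4.13}$$

The last lemma will let us match means exactly.

LEMMA 4.6. *Let $P$ and $P'$ be the empirical laws of $x_1,\dots,x_n$ and $x_1',\dots,x_n'$. Suppose $P^n$ and $(P')^n$ differ by at most $\varepsilon\le\frac1{100}$ on every closed half-space. Then there is $u\in\mathbb R^n$, of Euclidean norm $|u|\le80\varepsilon^{1/2}$, such that $\sum u_i=0$ and $\sum(1+u_i)x_i'=\sum x_i$.*

PROOF. Fix $v\in\mathbb R^k$. Let $U$ and $U'$ be the inner products of $v$ with vectors having laws $P^n$ and $(P')^n$. Denote their means by $m,m'$ and their standard deviations by $s,s'$.

We have $\sum\langle v,x_i-\bar x\rangle^4\le s^4$, so $E(U-m)^4\le4s^4$. The symmetrization of $U$ thus has variance $2s^2$ and fourth moment at most $14s^4$. If $s>0$, the Paley–Zygmund inequality shows that it exceeds $s$ in absolute value with probability at least $\frac1{14}$. For the symmetrization of $U'$ the corresponding probability is at least $\frac1{14}-4\varepsilon\ge\frac1{32}$. By Chebyshev's inequality, $s\le8s'$.

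The intervals $[m-2s,m+2s]$ and $[m'-2s',m'+2s']$ carry probability at least $\frac34$ for $U$ and $U'$ respectively, so they intersect. Hence $|m-m'|\le18s'$ and $E(U-m')^2\le400s'^2$. Integrating the difference of the two distribution functions gives
$$|m-m'|\le\int_{-\infty}^\infty\min(\varepsilon,\,400s'^2/t^2)\,dt=80\varepsilon^{1/2}s' .$$
As a function of $v$, $s'$ is the support function of the compact convex set $\{\sum u_ix_i':\sum u_i=0,\ |u|\le1\}$. Also $m-m'=\langle v,\sum x_i-\sum x_i'\rangle$. Since $v$ is arbitrary, the lemma follows. □

PROOF OF THEOREM 2.2. We may assume that $\mathscr A$ contains all closed half-spaces. For probability measures $P,Q$ and $1\le\ell\le n$,
$$\|P^n-Q^n\|\le\sum_{j=1}^{\ell-1}\big\{\|(P-F)F^{j-1}\|+\|(Q-F)F^{j-1}\|\big\}+n\|(P-Q)F^{\ell-1}\|. \tag{4.14}$$
To see this, replace $\ell-1$ factors of each power by $F$, one at a time, and then change the remaining factors $P$ to $Q$. The right side of (4.14) is convex in $Q$.

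Let $s>0$ be small, and put $t=s^{18}$, $\ell_0=\lceil tn\rceil$ and $\ell_1=\lceil s^4n\rceil$. Apply Lemma 4.5 with $\ell=\ell_0$ and with the least $r$ for which $(r+1)^22^{-r}\le t$. Both $nF(\Xi)$ and the number of sets $A_r^-$ are then at most $s^{-C}$.

Let $M_0$ record the indices and values of the observations falling in $\Xi$. Let $M_1$ be the vector of integers $\lfloor t^{-1}\nu_n(f_V)\rfloor$, where $V$ runs over the sets $A_r^-$. By (4.10), each $\nu_n(f_V)$ has variance at most $1/t$. Hence $M_1$ has entropy at most $s^{-C}$.

Let $X'$ be a conditionally independent copy of the sample $X$, given $(M_0,M_1)$. Unconditionally it is a random sample from $F$, and we mark its statistics with primes. The two samples agree in $\Xi$, and their values of each $\nu_n(f_V)$ differ by at most $t$. So Lemma 4.5 shows that
$$Z=n\|(\hat F-\hat F')F^{\ell_0-1}\|$$
satisfies $EZ\le Ct^{1/2}=Cs^9$. By (4.13), and (4.14) with $\ell=\ell_0$, we also have $E\|\hat F^n-(\hat F')^n\|\le Cs^9$.

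Let $\Gamma$ be the event that
$$\|\hat F^n-(\hat F')^n\|\le s^8,\qquad Z\le s,\qquad n^{-1}\sum_{j<\ell_1}(W_j+W_j')\le s,\qquad W_{\ell_1}'\le s^{-3}.$$
The bounds just obtained, with (4.13) and Markov's inequality, give $P(\Gamma^c)\le Cs$.

On $\Gamma$, take the vector $u$ of least norm provided by Lemma 4.6, so that $|u|\le80s^4\le1$. The probability measure
$$\tilde F=n^{-1}\sum_i(1+u_i)\delta_{X_i'}$$
has mean $\bar X$, and satisfies $\tilde F\le2\hat F'$ and $nH^2(\tilde F,\hat F')\le1$. By the Cauchy–Schwarz inequality, and since $\ell_1\ge\ell_0$,
$$n\|(\tilde F-F)F^{j-1}\|\le W_j',\qquad n\|(\hat F-\tilde F)F^{\ell_1-1}\|\le Z+|u|W_{\ell_1}'\le81s .$$
Thus on $\Gamma$ the right side of (4.14), with $P=\hat F$, $Q=\tilde F$ and $\ell=\ell_1$, is at most $82s$.

Let $N$ be the number of observations in $\Xi$. Let $\pi$ be the conditional probability, given $M_0$, of the observed value of $M_1$. The expectation of $\log(1/\pi)$ is at most the entropy of $M_1$. By Markov's inequality, with probability at least $1-Cs$ the sample $X$ satisfies
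$$P(\Gamma\mid X)\ge\tfrac12,\qquad N+\log(1/\pi)\le s^{-C}.$$
For such a sample define
$$G=E(\tilde F\mid X,\Gamma),\qquad G_0=E(\hat F'\mid X,\Gamma).$$
By convexity, $\|G^n-\hat F^n\|\le82s$ and $nH^2(G,G_0)\le1$. Also $G\le2G_0$.

Given $X$ and $\Gamma$, the $N$ observations $X_i'$ in $\Xi$ coincide with the corresponding $X_i$. The others, if there are any, are distributed as independent variables with law $F_0=F(\cdot\mid\Xi^c)$, conditioned on an event of probability at least $\pi/2$. By the first part of (4.1), $G$ is absolutely continuous with respect to $F+\hat F$ and has a finite mean, which must be $\bar X$. Since $H^2(F_0,F)\le2F(\Xi)$, the second part of (4.1) and the triangle inequality give
$$nH^2(G_0,F)\le2N+2\log(2/\pi)+4nF(\Xi)\le s^{-C}.$$
Hence $nH^2(G,F)\le s^{-C}$. Taking $s$ to be a sufficiently small constant multiple of $\eta$ proves the theorem. □

**REFERENCES**

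ANDREWS, D. W. K. (2000). Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. *Econometrica* **68** 399–405.

ARAK, T. V. and ZAITSEV, A. YU. (1988). Uniform limit theorems for sums of independent random variables. *Proc. Steklov Inst. Math.* **174**.

ATHREYA, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* **15** 724–731.

AUSTERN, M. and SYRGKANIS, V. (2020). Asymptotics of the empirical bootstrap method beyond asymptotic normality. arXiv:2011.11248.

BERAN, R. (1982). Estimated sampling distributions: The bootstrap and competitors. *Ann. Statist.* **10** 212–225.

BERAN, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* **49** 1–24.

CHERNIKOV, A., GALVIN, D. and STARCHENKO, S. (2020). Cutting lemma and Zarankiewicz's problem in distal structures. *Selecta Math.* **26**. arXiv:1612.00908.

COSTELLO, K. P., TAO, T. and VU, V. (2006). Random symmetric matrices are almost surely nonsingular. *Duke Math. J.* **135** 395–413.

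DASKALAKIS, C. and PAPADIMITRIOU, C. (2015). Sparse covers for sums of indicators. *Probab. Theory Related Fields* **162** 679–705.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

FANG, Z. and SANTOS, A. (2019). Inference on directionally differentiable functions. *Rev. Econom. Stud.* **86** 377–412.

FOX, J., KWAN, M. and SPINK, H. (2023). Geometric and o-minimal Littlewood–Offord problems. *Ann. Probab.* **51** 101–126.

GINÉ, E. and ZINN, J. (1989). Necessary conditions for the bootstrap of the mean. *Ann. Statist.* **17** 684–691.

HALL, P. (1988). Rate of convergence in bootstrap approximations. *Ann. Probab.* **16** 1665–1684.

KAIMANOVICH, V. A. and VERSHIK, A. M. (1983). Random walks on discrete groups: Boundary and entropy. *Ann. Probab.* **11** 457–490.

LASKOWSKI, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* (2) **45** 377–384.

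LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

LITTLESTONE, N. and WARMUTH, M. K. (1986). Relating data compression and learnability. Technical report, Univ. California, Santa Cruz.

MAMMEN, E. (1992). Bootstrap, wild bootstrap, and asymptotic normality. *Probab. Theory Related Fields* **93** 439–455.

OSSIANDER, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **15** 897–919.

PUTTER, H. and VAN ZWET, W. R. (1996). Resampling: Consistency of substitution estimators. *Ann. Statist.* **24** 2297–2318.

SINGH, K. (1981). On the asymptotic accuracy of Efron's bootstrap. *Ann. Statist.* **9** 1187–1195.

TAO, T. and VU, V. (2009). Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.* **169** 595–632.

VAN DEN DRIES, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge Univ. Press.

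VAN DEN DRIES, L. and MILLER, C. (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* **85** 19–56.
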